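# Shattering with unions of convex polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the VC-dimension of unions of $m$ convex $k$-gons in the plane, with both parameters allowed to grow. We show that it is $\Theta(mk\,\alpha(m))$ when $m=O(k)$, where $\alpha$ is the inverse Ackermann function, and $\Theta(mk\log(2m/k))$ when $m\ge k\log^*k$. In the narrow range that remains, our bounds differ by a factor of $O(\alpha(m))$. Thus neither the number of parameters nor the general bound $O(mk\log m)$ gives the sample size needed to learn these hypotheses. For unions of $m$ convex $k$-hedra in three dimensions we show that the general bound is tight.

## 1 The Sample Size Problem

The number of examples that a learner needs is governed by the VC-dimension $d$ of its hypothesis class. For agnostic PAC-learning with excess error $\epsilon$ and fixed confidence, this number is $\Theta(d/\epsilon^2)$ ([AB]). Dobkin and Gunopulos ([DG]) show that $d=2k+1$ for convex $k$-gons and that $d\le 4k$ for convex $k$-hedra. They also give algorithms that minimize disagreement with a training sequence (see [EGR] for recent ones). Their main planar theorem applies to unions of $m$ convex $k$-gons, a class also considered by Fischer ([F]). There $m$ and $k$ are constants, and the VC-dimension of the unions is not examined.

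In this work we ask how much each edge of such a union contributes to the VC-dimension. Let $v(m,k)$ be the VC-dimension of unions of $m$ convex $k$-gons. Polygons placed far apart give $v(m,k)=\Omega(mk)$. Blumer et al. ([BEHW]) show that $m$-fold unions from a class of VC-dimension $d\ge1$ have VC-dimension at most $2dm\log(3m)$, so $v(m,k)=O(mk\log 2m)$. The logarithm is needed for some classes ([EA]), including halfspaces in dimension four and higher ([CMK]).

For polygons the answer depends on the ratio $m/k$:

$$
v(m,k)=\begin{cases}\Theta\big(mk\,\alpha(m)\big)&\text{if } m=O(k),\\[2pt] \Theta\big(mk\log(2m/k)\big)&\text{if } m\ge k\log^*k.\end{cases}
$$

Between these two ranges we determine $v(m,k)$ only up to a factor of $O(\alpha(m))$. For bounded $k$, the order $m\log m$ is closely related to the optimal lower bound of Hoshen and Samotij ([HoS]) on $\epsilon$-nets for lines. Our contribution is the dependence on $k$.

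The function $\alpha$ is familiar from a different measure of complexity. The envelope of $m$ segments can have $\Theta(m\alpha(m))$ pieces ([HaS], [WS]), and Aronov and Sharir ([ArS]) show that a union of $m$ convex $k$-gons has $\Theta(m^2+mk\alpha(m))$ edges in the worst case. These facts do not give a shattered set, because pieces that lie on one segment cannot be moved independently. We keep the recursion of Wiernik and Sharir, in the form due to Shor ([M], Chapter 7), and add a switch that stores labels in the way the segments are routed. Repeating a flattened envelope along a convex curve, and splitting each polygon along a chord, are standard devices in the study of such unions (see [ArS]). Our upper bound uses the interval decompositions of Yao ([Y]) and of Alon and Schieber ([AlS]).

We now fix notation. As in [DG], a $k$-gon is an intersection of at most $k$ closed halfplanes and may be unbounded. A $k$-hedron is defined likewise in three dimensions. Throughout, $k\ge3$, logarithms are binary, and implied constants are absolute.

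Let $A_1(t)=2t$. For $c\ge2$ let $A_c(0)=1$ and $A_c(t)=A_{c-1}(A_c(t-1))$. Thus $A_2(t)=2^t$, and $A_c(2)=4$ for all $c$. We put

$$\log^*k=\min\{t: A_3(t)\ge k\},\qquad \alpha(m)=\min\{c\ge1:A_c(3)\ge m\}.$$

We also need a variant of Tarjan's two-parameter function ([T]). With $g=\min(m,k)$, let

$$\alpha(m,k)=\min\{c\ge1: A_c(\lceil 3m/g\rceil)\ge g\}.$$

Then $\alpha(m,k)\le\alpha(m)$ always, and $\alpha(m,k)\le3$ if $m\ge k\log^*k$.

The next two sections give the two lower bounds, and Section 4 gives the upper bound.

## 2 The VC-dimension of unions of few $k$-gons

The *shadow* of a nonvertical segment is the closed region of points on it or vertically below it. A point is *under* the segment if it lies in the interior of the shadow, and *clear* of the segment if it lies outside the shadow. Both relations survive small perturbations.

First we shatter $\Omega(m\alpha(m))$ points with unions of $m$ shadows. The following lemma is the switch. It stores $f-1$ labels in a matching between $f$ heights and $f$ slopes.

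**Lemma 1** *Let $b_1>\dots>b_f$. There are slopes $\tau_1>\dots>\tau_f>0$, a number $\eta'>0$, and points $p_1,\dots,p_{f-1}$ with distinct negative $x$-coordinates, such that every $U\subseteq\{1,\dots,f-1\}$ has a permutation $\pi$ with the following property. For each $u$, let $\ell_u$ be any line through $(0,b_u)$ with slope within $\eta'$ of $\tau_{\pi(u)}$. Then $p_i$ is strictly below some $\ell_u$ if $i\in U$, and strictly above every $\ell_u$ if $i\notin U$.*

**Proof** For a small $\omega>0$, put $\tau_v=\omega^v$ and

$$p_i=\big(-\omega^{-i-1/2},\ (b_i+b_{i+1})/2\big).$$

At the $x$-coordinate of $p_i$, the line through $(0,b_u)$ with slope $\tau_v$ has height $b_u-\omega^{v-i-1/2}$. As $\omega\to0$, this tends to $b_u$ if $v>i$ and to $-\infty$ otherwise. So for small $\omega$ the line passes strictly above $p_i$ if $u\le i<v$, and strictly below $p_i$ in all other cases. Choose $\eta'$ so small that this remains true for the perturbed slopes.

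Cut $1,\dots,f$ into intervals by cutting after each $i\notin U$. Let $\pi$ shift each interval cyclically by one. Some $u$ satisfies $u\le i<\pi(u)$ exactly when $i\in U$. □

Let $L,j\ge0$ be integers, let $\lambda_0<\dots<\lambda_j$, and let $\eta>0$. An *$(L,j)$-gadget* for these slopes and this tolerance consists of disjoint finite sets $P$ of *points* and $\Phi$ of *ports*. All elements of $P\cup\Phi$ have distinct $x$-coordinates, and the following conditions hold.

**(a)** For every $T\subseteq P$ there are segments $\sigma(\phi,i)$, for $\phi\in\Phi$ and $1\le i\le j$, where $\sigma(\phi,i)$ has right endpoint $\phi$ and slope within $\eta$ of $\lambda_i$. Each point of $T$ is under some segment, and each point of $P\setminus T$ is clear of all of them. Each port is clear of the segments that end at other ports.

**(b)** The line through any two elements of $P\cup\Phi$ has slope less than $\lambda_j+\eta$.

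**(c)** $|P|\ge Lj|\Phi|/2$.

Define $f(0,j)=1$, and for $L\ge1$ define

$$f(L,0)=2,\qquad f(L,j)=f(L,j-1)\cdot f\big(L-1,f(L,j-1)\big).$$

**Lemma 2** *For every choice of slopes and tolerance there is an $(L,j)$-gadget with $f(L,j)$ ports.*

**Proof** If $L=0$, take one port and no points. If $L\ge1$ and $j=0$, take two ports on a line of slope $\lambda_0$ and no points. Otherwise we use induction on $L$, and for fixed $L$ on $j$. After a vertical shear we may assume that $\lambda_j=0$. After decreasing $\eta$ we may assume that $\lambda_{j-1}+\eta<-\eta$.

Take an $(L,j-1)$-gadget for $\lambda_0,\dots,\lambda_{j-1}$ and $\eta$, and call it *local*. It has $f=f(L,j-1)\ge2$ ports. By (b), their heights from left to right satisfy $b_1>\dots>b_f$. Apply Lemma 1 to these heights. Then take an $(L-1,f)$-gadget for the slopes $0<\tau_f<\dots<\tau_1$ and the tolerance $\eta'$, and call it *global*. In both gadgets fix one family of segments for each subset, so that only finitely many segments occur.

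*The construction.* Let $\delta>0$ and $0\le\kappa\le1$. We replace each global port $\psi$ by a *cluster*. It consists of the switch points $\psi+\delta p_i$ and the image of the local gadget under

$$(x,y)\mapsto\psi+\delta(\kappa x,y).$$

The new points are the global points, the switch points and the points of the local copies. The new ports are the ports of the local copies.

Given a subset $T$ of the new points, take in each local copy the segments for its part of $T$. Take also the global segments for the global part of $T$. At each $\psi$, let $\pi$ be the permutation that Lemma 1 gives for the switch points of $\psi$ that lie in $T$. For each $u$, translate the global segment that ends at $\psi$ with slope near $\tau_{\pi(u)}$, so that it ends at the $u$-th local port. Each new port is now the right endpoint of $j-1$ local segments and one global segment.

*The choice of $\delta$.* As $\delta\to0$, each cluster shrinks to its global port and the translations tend to zero, uniformly in $\kappa$. Using (a) for the global gadget, we can therefore fix $\delta$ so that the following hold for all $T$ and $\kappa$.

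1. The global segments classify the global points as (a) requires.
2. Each cluster is clear of the global segments that end in other clusters.
3. The $x$-ranges of the clusters, with their local segments included, are disjoint and contain the $x$-coordinate of no global point.
4. Each global segment starts to the left of the cluster in which it ends.

*The choice of $\kappa$.* When $\kappa=0$, the local ports are at $\psi+\delta(0,b_u)$. By Lemma 1 and properties 2 and 4, the global segments then classify the switch points as required. Moreover, each local copy and its segments lie on a vertical line that contains no switch point. Hence for small $\kappa>0$ the switch points are still classified correctly, and they lie outside the $x$-range of every local segment.

Now apply $(x,y)\mapsto(x,\kappa y)$ to the whole picture. This preserves the relations "under" and "clear". Each local copy becomes homothetic to the local gadget, so its segments have the required slopes. For small $\kappa$, all global segments have slopes in $(-\eta,\eta)$. So do all lines through two elements that are not in a common local copy, since their horizontal distance is bounded below and their vertical distance is $O(\kappa)$. This gives (b).

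For (a), it remains to compare an element $z$ of a local copy with a global segment that ends at a port $\phi\ne z$ of the same copy. If $z$ is to the right of $\phi$, it is clear of the segment. If $z$ is to the left of $\phi$, the line $z\phi$ has slope less than $-\eta$, while the segment has slope greater than $-\eta$. So $z$ lies strictly above the segment and is again clear of it.

Finally, if the global gadget has $f'$ ports, then the new gadget has $ff'$ ports. Its number of points is at least

$$\frac{(L-1)ff'}2+(f-1)f'+\frac{L(j-1)ff'}2\ \ge\ \frac{Ljff'}2 .$$

This is (c). □

**Lemma 3** *Unions of $m$ shadows shatter a set of $\Omega(m\alpha(m))$ points.*

**Proof** An $(L,j)$-gadget uses $h_L(j)=jf(L,j)$ segments. The recurrence gives $h_1(j)=2j$ and $h_L(j)=j\,h_{L-1}^{(j)}(2)$, where the superscript denotes iteration. We claim that

$$4h_L(j)\le A_{L+1}(4j)\qquad(L\ge1,\ j\ge2).$$

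This is clear for $L=1$. For $L\ge2$, put $x=A_{L+1}(j+3)$. By induction, $4h_{L-1}^{(j)}(2)\le A_L^{(j)}(8)\le x$. Since $x\ge\max(j,4)$,

$$4h_L(j)\le x^2\le 2^x\le A_L(x)=A_{L+1}(j+4)\le A_{L+1}(4j),$$

which proves the claim. In particular,

$$h_L(2)\le A_{L+1}(8)\le A_{L+2}(4)=A_{L+3}(3).$$

If $\alpha(m)\ge5$, take $L=\alpha(m)-4$, so that $h_L(2)<m$. Place $\lfloor m/h_L(2)\rfloor$ copies of an $(L,2)$-gadget, with all their segments, in disjoint vertical strips. By (c) they contain at least $Lm/4$ points, and by (a) these are shattered. If $\alpha(m)\le4$, take $m$ points on a horizontal line. □

**Theorem 1** *For all $m\ge1$ and $k\ge3$, $v(m,k)=\Omega(mk\,\alpha(m))$.*

**Proof** Scale the set $P$ of Lemma 3 so that its $x$-coordinates lie in $[0,1/2]$. Call a halfplane of the form $y\le\lambda x+\mu$ a *lower halfplane*. On the finite set $P$, any shadow agrees with an intersection of three lower halfplanes, two of them very steep. Fix such halfplanes for each trace of a shadow on $P$.

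For $1\le i\le\lfloor k/3\rfloor$, let $g_i(x)=-x^2+(x-2i)^2$, which is a linear function. Let $P_i$ be the image of $P$ under the affine map

$$(x,y)\mapsto\big(x+2i,\ g_i(x+2i)+\epsilon y\big).$$

If $i'\ne i$, then $g_i-g_{i'}\ge2$ on the $x$-range of $P_{i'}$. So for small $\epsilon>0$, the image under the $i$-th map of each fixed halfplane contains every copy other than $P_i$. One $k$-gon can therefore cut an independently chosen shadow from each copy. It follows that unions of $m$ such $k$-gons shatter $\bigcup_iP_i$. □

## 3 The VC-dimension of unions of many $k$-gons

When $m$ is much larger than $k$, we do better with thin polygons that cross one another. We start from a grid, which we describe in three dimensions so that it can be used again in Section 5.

Let $L\ge2$, $J\ge4$ and $Z\ge1$ be integers, and put $D=2^L$, $K=JL$ and $M=KD$. Let

$$G=\{0,\dots,K-1\}\times\{0,\dots,M-1\}\times\{0,\dots,Z-1\},\qquad n=|G|.$$

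A *sheet* is a nonempty set $G\cap\{y=a+bx\}$, where $a$ and $b$ are integers and $0\le b<D$. Since $|a|<M$, there are at most $2MD$ sheets. A *block* is a set of $L$ points of one sheet that have the same $z$ and the same $\lfloor x/L\rfloor$.

**Lemma 4** *Unions of at most $20n/L$ blocks shatter a subset of $G$ of size $\Omega(n)$.*

**Proof** Let $T$ be a uniformly random subset of $G$, and let $T'$ be the union of the blocks contained in $T$.

At least half of the points of $G$ satisfy $LD\le y<M-LD$. Such a point lies in $D$ blocks, one for each slope, and these blocks are otherwise disjoint. It therefore belongs to $T'$ with probability

$$\tfrac12\big(1-(1-2^{1-L})^D\big)\ge\tfrac12(1-e^{-2})>\tfrac25.$$

So the expected size of $T'$ is at least $n/5$, and $|T'|\ge n/10$ with probability at least $1/10$.

There are at most $nD/L$ blocks, so $T$ contains at most $n/L$ of them on average. It contains more than $20n/L$ with probability at most $1/20$.

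Thus, with probability at least $1/20$, the set $T$ contains one of our unions that has at least $n/10$ points. A fixed set of this size lies in $T$ with probability at most $2^{-n/10}$. Hence there are at least $2^{n/10}/20\ge2^{n/20}$ distinct unions (note that $n\ge256$). By Sauer's lemma ([S]), a family of VC-dimension $d$ on $n$ points has at most $(en/d)^d$ members. It follows that $d=\Omega(n)$. □

If we bend the grid slightly, a single convex polygon can pick up many blocks of one sheet.

**Theorem 2** *For all $m\ge k\ge3$, $v(m,k)=\Omega(mk\log(2m/k))$.*

**Proof** By Theorem 1 we may assume that $m/k$ exceeds a large constant. Put $q=\max(1,k-3)$. Take $Z=1$ and $J=qD$, so that $n=qLDM$. Move each point $(x,y)$ of $G$ to $(x,y-\epsilon x^2)$, where $\epsilon>0$ is small.

We claim that any $q$ or fewer blocks of one sheet are cut out by one $k$-gon. If $k=3$, a thin triangle around the block suffices. Let $k\ge4$. The two halfplanes $|y-a-bx|\le1/2$ isolate the sheet, which now lies on a parabola. The $x$-coordinates outside the chosen blocks form at most $q+1$ intervals, and a chord of the parabola cuts off each of them. This uses at most $q+3=k$ halfplanes.

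Treating each sheet separately, we obtain any union in Lemma 4 with at most

$$m_0=2MD+\frac{20n}{Lq}=22MD=22qL8^L$$

polygons. Choose the largest $L$ with $m_0\le m$. Then $m_0\ge m/12$ and $L=\Theta(\log(m/k))$. The shattered set has size $\Omega(n)$, and $n=qLm_0/22$. □

## 4 The shatter function of unions of $k$-gons

We now bound the number of subsets that the unions can cut from an $n$-point set. The plan is to reduce a group of at most $k$ polygons to an envelope, and to describe an envelope by a few negative examples. Saying which pairs of these examples span its lines would cost a logarithmic number of bits per line. The following decomposition ([Y], [AlS]) lets us avoid that cost. We include its proof because we need a particular form of it.

A family of intervals of $\{1,\dots,b\}$ is *constructible* if it contains all singletons and each of its other members is the disjoint union of two members. We call those other members *composite*.

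**Lemma 5** *If $b\le A_c(t)$, there is a constructible family with at most $(2c-1)bt$ composite members such that every interval is a union of at most $2c-1$ members.*

**Proof** If $c=1$, take all intervals. There are $b(b-1)/2\le bt$ composite ones. If $t=0$, then $b\le1$ and there is nothing to prove.

Otherwise, cut $\{1,\dots,b\}$ into runs of length $w=A_c(t-1)$, the last possibly shorter. Inside each run use the family for $(c,t-1)$. Add all prefixes and suffixes of runs. The number of full runs is at most $b/w\le A_{c-1}(w)$, so we can treat them as single elements and add the family for $(c-1,w)$. The number of composite members is at most

$$(2c-1)b(t-1)+2b+(2c-3)b=(2c-1)bt.$$

An interval that is not inside one run consists of a suffix, some full runs and a prefix. It needs at most $2+(2c-3)$ members. □

Let $S$ be a set of $n$ points with distinct $x$-coordinates. An *interval* of $S$ is a set of points consecutive in $x$-order. A *slice* is the intersection of a specified interval with a lower halfplane.

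**Lemma 6** *Let $g\le A_c(t)$, where $t\ge1$. Consider the subsets of $S$ that are unions of at most $s$ slices, with no point lying in more than $g$ of their intervals. The logarithm of the number of these subsets is*

$$O\Big(cs\,\log\big(2t(1+\tfrac n{cs})\big)\Big).$$

**Proof** Let $T$ be such a subset, and let $B=S\setminus T$. The ends of the intervals make at most $2s$ cuts in $S$, and these divide $S$ into at most $2s+1$ *atoms*. Every $g$-th cut starts a new *batch* of atoms. At most $g$ intervals cross any cut, so splitting the slices at the batch boundaries leaves at most $3s$ slices.

Apply Lemma 5 to the atoms of each batch. We obtain a family $\mathcal J$ of intervals, determined by the cuts, with at most $6cts$ composite members. The set $T$ is a union of at most $6cs$ slices whose intervals belong to $\mathcal J$.

Consider one of these slices, with interval $I$. If $B\cap I$ is empty, replace the slice by $I$. Otherwise, raise its line until it touches a vertex $z$ of the lower convex hull of $B\cap I$. We treat the two sides of $z$ separately.

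If $B\cap I$ has no point to the left of $z$, then the part of $I$ to the left of $z$ is an interval contained in $T$. If it has such a point, let $e$ be the hull edge whose right endpoint is $z$. All points of the slice to the left of $z$ are strictly below the line of $e$, and no point of $B\cap I$ is. Extend $I$ to the maximal interval that has no point of $B$ strictly below this line. Let $T_e$ be the set of points of the extended interval that are strictly below the line. Then $T_e\subseteq T$. The right side of $z$ is symmetric.

We have written $T$ as a union of at most $12cs$ sets, each of which is an interval or a set $T_e$. For each edge $e$ used, put into a set $Q$ its two endpoints and the at most two points that stopped the extension. Then $Q\subseteq B$ and $|Q|\le48cs$. The set $T_e$ is determined by $e$ and $Q$, because extending from $e$ with $Q$ in place of $B$ gives the same interval.

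Each edge used is also a lower hull edge of $Q\cap I$ for some $I\in\mathcal J$, and there are few such edges. The atoms contribute at most $|Q|$ in total. A composite member is the union of two members separated by a vertical line. Each edge of its lower hull is a lower hull edge of one of those two, except for at most one edge that crosses the separating line. So there are at most $|Q|+6cts\le54cts$ candidate edges.

Consequently $T$ is determined by four sets:

- the at most $2s$ cuts;
- the at most $24cs$ ends of the union of the intervals used;
- the set $Q$;
- at most $12cs$ of the candidate edges.

An $a$-element set has at most $(e(1+a/b))^b$ subsets of size at most $b$. Applying this four times gives the bound. □

**Lemma 7** *Let $g\le k$ and $g\le A_c(t)$, where $t\ge1$. The logarithm of the number of subsets cut from $n\ge2$ points by unions of at most $g$ convex $k$-gons is*

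$$O\Big(g\log n+cgk\,\log\big(2t(1+\tfrac n{cgk})\big)\Big).$$

**Proof** Rotate the point set $S$ so that its $x$-coordinates are distinct, and discard the polygons that miss $S$. For a polygon $W$, let $u$ and $v$ be the leftmost and rightmost points of $W\cap S$. The *spine* of $W$ is the line $uv$, or the horizontal line through $u$ if $u=v$. There are $n^{O(g)}$ choices for the spines, and we fix one. By symmetry it suffices to count the possible sets $T^+$ of points that lie in some polygon and on or above its spine.

Classify the points of the plane by recording, for each spine, whether they lie on or above it. The classes are convex, and we call them *cells*. Each cell is a union of faces (of any dimension) of the arrangement of spines, so there are at most $2g^2+1$ cells.

Take a closed vertical strip slightly wider than the one spanned by $u$ and $v$, containing no further points of $S$. Let $W^+$ be its intersection with the lower halfplanes of $W$. This is a convex polygon with nonempty interior and at most $k+2$ edges. On or above the spine, $W$ and $W^+$ contain the same points of $S$. Indeed, such a point of $W^+$ lies on or vertically above the segment $uv\subseteq W$, so it satisfies the remaining constraints of $W$.

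Let $q(W,C)$ be the number of edges of $W^+$ that meet a cell $C$. Along an edge, the cell changes at most once for each spine. Such a change occurs at one of the at most two endpoints of the intersection of that spine with $W^+$, and each endpoint lies on at most two edges. Hence

$$\sum_C q(W,C)\le k+2+4g.$$

Suppose that $C$ lies on or above the spine of $W$ and meets $W^+$. Within $C$, the polygon $W^+$ is defined by the halfplanes of the edges that meet $C$. To see this, join a point of $C\cap W^+$ to a point $z$ of $C\setminus W^+$. The segment stays in $C$, and it leaves $W^+$ through an edge whose halfplane excludes $z$.

If $q(W,C)\ge1$, it follows that $S\cap C\cap W$ is a union of at most $q(W,C)$ slices of $S\cap C$ with disjoint intervals. If $q(W,C)=0$, then all of $S\cap C$ lies in $T^+$. In that case we use one slice for $C$ and discard all its other slices.

Translate the sets $S\cap C$ horizontally into disjoint vertical strips. The resulting point set depends only on $S$ and the spines. In it, $T^+$ is a union of at most

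$$g(k+2+4g)+2g^2+1\le8gk$$

slices, and no point lies in more than $g$ of their intervals. Now apply Lemma 6. □

**Theorem 3** *Let $m\ge1$, $k\ge3$ and $r=\max(1,m/k)$. Then*

$$v(m,k)=\Omega\big(mk\,(\alpha(m)+\log r)\big)\qquad\text{and}\qquad v(m,k)=O\big(mk\,\alpha(m,k)\log 2r\big).$$

*In particular, $v(m,k)=\Theta(mk\,\alpha(m))$ if $m=O(k)$, and $v(m,k)=\Theta(mk\log(2m/k))$ if $m\ge k\log^*k$.*

**Proof** The lower bound combines Theorems 1 and 2.

For the upper bound, put $g=\min(m,k)$, $c=\alpha(m,k)$ and $t=\lceil3r\rceil$. Then $r=m/g$ and $g\le A_c(t)$. Divide the $m$ polygons into at most $2r$ groups of at most $g$. If $n$ points are shattered, Lemma 7 gives

$$n=O\Big(m\log n+cmk\,\log\big(2t(1+\tfrac n{cgk})\big)\Big).$$

Write $n=cmky$, where we may assume that $y\ge1$. Then $n/(cgk)=ry$. Also $n\le ck^2ry$, so $\log n=O(ck\log(2ry))$. The inequality becomes $y=O(\log(2ry))$, and therefore $y=O(\log2r)$. □

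## 5 The VC-dimension of unions of $k$-hedra

In the plane, giving each polygon more blocks forced us to make the grid wider and taller. This increased the number of sheets and turned $\log m$ into $\log(m/k)$. In three dimensions we can add layers instead, and the number of sheets does not change.

**Theorem 4** *For all $m\ge2$ and $k\ge3$, the VC-dimension of unions of $m$ convex $k$-hedra in three dimensions is $\Theta(mk\log m)$.*

**Proof** The upper bound follows from the bound $4k$ of [DG] and the bound of [BEHW] on unions. Prisms over planar polygons give the lower bound when $k=3$ or $m$ is bounded, by Theorem 3. So let $k\ge4$ and let $m$ be large.

Put $q=\lfloor(k-2)/2\rfloor$. Take the grid of Section 3 with $J=D$ and $Z=q$, so that $n=qLDM$. Move $(x,y,z)$ to

$$(X,Y,V)=\big(x,\ y-\epsilon(x^2+K^2z^2),\ Kz\big).$$

For small $\epsilon>0$, the two halfspaces $|Y-a-bX|\le1/2$ isolate a sheet. The sheet lies on the paraboloid $Y=a+bX-\epsilon(X^2+V^2)$. On this paraboloid $X^2+V^2$ agrees with an affine function, so one halfspace can remove exactly those points whose projections lie in a given open disk of the $(X,V)$-plane.

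Choose at most $q$ blocks of the sheet. The other positions $(x,z)$ form at most $2q$ intervals, each inside one layer. The layers are at distance $K$ from each other, so each interval is isolated by a disk of radius at most $K/2$. Hence $2q+2\le k$ halfspaces cut out the chosen blocks.

As in Theorem 2, every union in Lemma 4 is obtained with at most $m_0=22MD$ polyhedra, but now $m_0=22L8^L$. The largest $L$ with $m_0\le m$ satisfies $L=\Theta(\log m)$ and $m_0\ge m/12$. The shattered set has size $\Omega(n)=\Omega(qLm_0)$. □

## 6 Future directions and open problems

Theorems 3 and 4 give the sample size for agnostic learning of these unions up to a constant factor, except in one planar range. The second formula of Theorem 3 remains valid when $\log^*k$ is replaced by the inverse of any fixed $A_c$. What is left is the range in which $m/k$ tends to infinity more slowly than all of these inverses. There our lower bound adds the two effects and our upper bound multiplies them, and we do not know which is right. To multiply them, a construction would have to combine the widely varying scales of Section 2 with the grid structure of Section 3.

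It would also be interesting to know whether the factor $\alpha(m)$ survives when the examples must have integer coordinates of polynomial size. Finally, one can ask whether $v(m,k)/(mk\,\alpha(m))$ tends to a limit as $m$ and $k/m$ grow.
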